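\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Ls}{\mathcal{L}_\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Optimal Deterministic Complexity Exponents for Nonconvex Optimization with a Lipschitz Hessian and a Separable Semialgebraic Convex Regularizer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+g$, where $f$ is nonconvex with Lipschitz gradient and Hessian, and $g$ applies a fixed convex function $h$ to a subset of the coordinates. When $g=0$, an $\epsilon$-stationary point costs $\Theta(\epsilon^{-7/4})$ gradients, while constraints can raise the cost to $\epsilon^{-2}$. We determine the exponent for every semialgebraic $h$. The deterministic first-order complexity, in the worst case over the dimension and the subset, is
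$\epsilon^{-\frac32-\frac{1}{2(1+\sigma)}+o(1)}$,
where $\sigma\in[0,1]$ is an explicit function of the singularities of the proximal map of $h$. The exponent equals $2$ exactly when this map has a kink. For $h(x)=|x|^q$ it is $2$ at $q=1$, it is $7/4$ for $1<q\le2$ and $q\ge3$, and it is $\frac32+\frac1{2(q-1)}$ for $2<q<3$. For some asymmetric penalties it is transcendental. One accelerated proximal gradient method attains all these exponents. It needs bounds on the gradient Lipschitz constant and the initial gap, but neither $\sigma$ nor the Hessian Lipschitz constant.
\end{abstract}

\section{Introduction}

Many regularized estimation problems have the form
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x):=f(x)+g(x),
\end{equation}
with $f$ smooth and nonconvex and $g$ proper, closed and convex. The most common regularizers are separable:
\begin{equation}\label{eq:sep}
g(x)=\sum_{i\in I}h(x_i),\qquad I\subseteq\{1,\dots,n\}.
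\end{equation}
This covers the lasso, bridge and Huber penalties, bounds, entropies and logarithmic barriers.

The proximal gradient method finds an $\epsilon$-stationary point of \eqref{eq:P} in $\mathcal O(\epsilon^{-2})$ iterations. Ye, Ma, Yang and Zhou \cite{Ye} obtain this rate with stepsizes built from local upper and lower curvature estimates. Li, Huang and Zhou \cite{LHZ} add Barzilai--Borwein curvature information and observe faster convergence, but their bound is again $\mathcal O(\epsilon^{-2})$. If only $\nabla f$ is Lipschitz, this order cannot be improved \cite{CDHS1}. The test functions in \cite{LHZ} are polynomials, however, whose curvature at one point is informative about nearby points. This raises the question of when curvature information can improve the exponent for \eqref{eq:P}.

For $g=0$ the answer is known. A Lipschitz Hessian permits the rate $\epsilon^{-7/4}$ \cite{Guilty,LiLin}, even through stepsizes alone \cite{HeJiang,LZZ}, and this rate is optimal \cite{Zhou,Zhang}. A $\nu$-H\"older Hessian permits $\epsilon^{-(4+3\nu)/(2+2\nu)}$ \cite{MT}. For composite problems, the acceleration in \cite{KMM} improves the dependence on the curvature constants and keeps the exponent $2$. The rate $\epsilon^{-7/4}$ is available under bound constraints for a scaled notion of stationarity \cite{XW}. In contrast, \cite{Barrier} shows that constrained problems can require $\Omega(\epsilon^{-2})$ first-order queries even when any fixed number of derivatives of $f$ are Lipschitz.

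The last result rules out an improvement valid for all $g$. In an application, though, the penalty $h$ is fixed and known. We therefore ask for the optimal exponent of each given $h$.

\subsection{Our Contributions}

We answer this question for a class of \emph{tame} functions $h$ that contains all semialgebraic convex functions. Let $p$ be the derivative of the proximal map of $h$. If $p$ jumps at a point $z$, set $\sigma_z=0$. If instead $p(z\pm s)\approx p(z)+a_\pm s^\nu$ with $0<\nu<1$, let $a=\max\{a_+,a_-\}$ and $b=\min\{a_+,a_-\}$, and set
\begin{equation}\label{eq:sigmaz}
\sigma_z=\begin{cases}\nu,&a+b\le0,\\[2pt]
\dfrac2\pi\arg\big(ae^{\mathrm i\pi\nu}-b\big),&a+b>0,\end{cases}
\end{equation}
with the argument in $(0,\pi)$. Define
\begin{equation}\label{eq:kappa}
\sigma(h)=\min\big\{1,\ \min_z\sigma_z\big\},\qquad \kappa(\sigma)=\frac32+\frac1{2(1+\sigma)}.
\end{equation}
Theorem~\ref{thm:main} states that, for $f$ with Lipschitz gradient and Hessian, the deterministic complexity of \eqref{eq:P}--\eqref{eq:sep} is $\epsilon^{-\kappa(\sigma(h))+o(1)}$. The worst case is over $n$ and $I$, and the hard instances have unpenalized coordinates. Table~\ref{tab} gives examples.

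\begin{table}[ht]
\centering
\caption{Optimal deterministic exponents for several penalties.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
$h(x)$&$\sigma(h)$&Exponent\\
\midrule
$|x|$, elastic net, Huber, indicator of $[0,1]$ or $[0,\infty)$&$0$&$2$\\
$|x|^q$ with $1<q\le2$ or $q\ge3$; \ $x\log x$; \ $-\log x$&$1$&$7/4$\\
$|x|^q$ with $2<q<3$&$q-2$&$\frac32+\frac1{2(q-1)}$\\
$x^q$ restricted to $x\ge0$, with $1<q\le5/3$&$1$&$7/4$\\
$x^q$ restricted to $x\ge0$, with $5/3<q<2$&$\frac{4-2q}{q-1}$&$\frac32+\frac{q-1}{2(3-q)}$\\
$x_+^{7/4}+8x_-^{7/4}$&$\frac2\pi\arctan\frac{8\sqrt3}7$&$\approx1.794$\\
\bottomrule
\end{tabular}
\end{table}

The exponent is not determined by the H\"older regularity of $p$. For $h(x)=|x|^q$, that regularity tends to zero as $q\to2$ from either side. Yet the exponent stays at $7/4$ on the left and tends to $2$ on the right. The deciding property is a \emph{one-sided} bound on a fractional Laplacian of $p$. When the bound holds, negative curvature seen at a small scale forces a substantial decrease somewhere on a proximal arc (Lemmas~\ref{lem:interp} and~\ref{lem:search}). When it fails, logarithmically many penalized coordinates can be combined into a small double well, from which we build hard instances (Lemma~\ref{lem:well}).

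The lower bounds at the two extreme exponents have the precedents \cite{Zhou,Barrier}. Our contributions are the composite upper bounds below $2$, the lower bounds at intermediate exponents, and the formula at which they meet. The upper bound also covers some nonseparable $g$, including self-concordant barriers.

\subsection{Notation and Organization}

\paragraph{Notation.} Norms are Euclidean unless indicated, and $x_\pm=\max\{\pm x,0\}$. The Moreau envelope is $g_\alpha(y)=\min_x\{g(x)+\|x-y\|^2/(2\alpha)\}$, with minimizer $\prox_{\alpha g}(y)$. It is convex, and its gradient $(y-\prox_{\alpha g}(y))/\alpha$ is $1/\alpha$-Lipschitz. Statements about derivatives of Lipschitz functions hold almost everywhere. For $U:\R\to\R$ we write $D_sU(t)=U(t+s)+U(t-s)-2U(t)$.

\paragraph{Organization.} Section~\ref{sec:method} gives the setting and the method, and Section~\ref{sec:upper} analyzes the method. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:exp} combines the two and derives Table~\ref{tab}.

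\section{An Accelerated Proximal Gradient Method with Arc Search}\label{sec:method}

\begin{assumption}\label{as}
The constants $L,M,\Delta$ are positive, and:
\begin{enumerate}
\item[\rm(i)] $g$ is proper, closed and convex;
\item[\rm(ii)] $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz in operator norm on $\R^n$;
\item[\rm(iii)] the initial point satisfies $F(x_0)-\inf F\le\Delta$.
\end{enumerate}
\end{assumption}

A point $x$ is \emph{$\epsilon$-stationary} if $\partial F(x)=\nabla f(x)+\partial g(x)$ contains a vector of norm at most $\epsilon$. Using the gradient mapping with stepsize $1/L$ instead is equivalent, up to one proximal gradient step and a factor $2$ in $\epsilon$.

\begin{definition}[Complexity]
For fixed $h,L,M,\Delta$, let $N_h(\epsilon)$ be the least $N$ such that some deterministic algorithm returns an $\epsilon$-stationary point of every instance of \eqref{eq:P}--\eqref{eq:sep} satisfying Assumption~\ref{as}, after at most $N$ evaluations of $(f,\nabla f)$. The algorithm knows all data except $f$, may query any point, and has unlimited computing power.
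\end{definition}

\begin{definition}[Tame penalty]\label{def:tame}
Let $h:\R\to\R\cup\{+\infty\}$ be proper, closed and convex. Fix $\alpha>0$ and let $p=(\prox_{\alpha h})'\in[0,1]$. We call $h$ tame if there is a finite set $Z$ such that $p$ is Lipschitz outside every neighborhood of $Z$, and each $z\in Z$ is of one of two types.
\begin{enumerate}
\item[\rm(i)] A kink: $p$ has distinct one-sided limits at $z$.
\item[\rm(ii)] A cusp: $p$ is continuous at $z$, and $p'(z\pm s)=\pm\nu s^{\nu-1}(a_\pm+o(1))$ as $s\downarrow0$, where $\nu\in(0,1)$ and $(a_+,a_-)\ne(0,0)$.
\end{enumerate}
We set $\sigma_z=0$ at kinks, use \eqref{eq:sigmaz} at cusps, and define $\sigma(h)$ by \eqref{eq:kappa}.
\end{definition}

In the second case of \eqref{eq:sigmaz} we have $b/a\in(-1,1]$, and hence $\nu<\sigma_z\le1+\nu$.

\begin{proposition}\label{prop:tame}
Tameness and $\sigma(h)$ do not depend on $\alpha$. Every proper closed convex semialgebraic $h$ is tame.
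\end{proposition}

\begin{proof}
Let $P=\prox_{\alpha h}$ and $c>0$. The point $\tilde y=P(y)+c(y-P(y))$ satisfies $\prox_{c\alpha h}(\tilde y)=P(y)$. The derivative $J=d\tilde y/dy=p+c(1-p)$ lies between $1$ and $c$. For the stepsize $c\alpha$ we thus get $\tilde p(\tilde y)=p/J$ and $\tilde p'(\tilde y)=cp'/J^3$. So kinks correspond to kinks. At a cusp, $\nu$ is unchanged and $a_+,a_-$ are multiplied by a common positive number.

If $h$ is semialgebraic, so is $P$. A semialgebraic function of one variable is analytic off a finite set, and has convergent Puiseux expansions on each side of every point and at $\pm\infty$. As $p$ is bounded, it has finite one-sided limits and $p'\to0$ at infinity. At a point $z$ where the limits agree, consider the expansions of $p(z\pm s)-p(z)$. If they contain an exponent below $1$, then $z$ is a cusp. Otherwise $p$ is Lipschitz near $z$.
\end{proof}

The method runs in epochs. Each epoch applies an accelerated scheme to a proximal regularization of $F$, on the hypothesis that the lower curvature of $F$ is at most $\mu$. If two iterates refute the hypothesis, the method searches along the image of a line under the proximal map. It doubles $\mu$ only if this search fails.

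\begin{algorithm}[ht]
\caption{Accelerated proximal gradient method with arc search}\label{alg}
\textbf{Input:} $x_0,L,\Delta$ and $0<\epsilon\le\sqrt{L\Delta}$. Set $\alpha=1/(10L)$, $\mu=\epsilon^2/\Delta$ and $S(x)=x-\alpha\nabla f(x)$.

\smallskip
\textbf{Epoch.} Set $r=\epsilon/(4\mu)$, $\delta=\mu r^2$, $\theta=\sqrt{\alpha\mu/2}$, $\hat f=f+\mu\|\cdot-x_0\|^2$ and $z_0=x_0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Compute
\begin{gather*}
w_k=\frac{x_{k-1}+\theta z_{k-1}}{1+\theta},\qquad y_k=w_k-\alpha\nabla\hat f(w_k),\qquad x_k=\prox_{\alpha g}(y_k),\\
\xi_k=\nabla f(x_k)+\frac{y_k-x_k}\alpha,\qquad\hat\xi_k=\xi_k+2\mu(x_k-x_0),\qquad z_k=\frac{z_{k-1}+\theta x_k-\theta\hat\xi_k/\mu}{1+\theta}.
\end{gather*}
\item If $\|\xi_k\|\le\epsilon$, return $x_k$.
\item If $F(x_k)\le F(x_0)-\delta$, set $x_0\leftarrow x_k$ and start a new epoch.
\item Suppose that some $0\le i\le k$ and $1\le j\le k$ satisfy
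\begin{equation}\label{eq:pair}
F(x_i)<F(x_j)+\ip{\xi_j}{x_i-x_j}-\tfrac\mu2\|x_i-x_j\|^2 .
\end{equation}
Let $v$ be the unit vector along $S(x_i)-S(x_j)$. Evaluate $F$ at $\prox_{\alpha g}(y_j\pm t_lv)$, where $t_l=r((1+\theta/10)^l-1)$, for $l=0,1,\dots$ up to the first $t_l\ge10\sqrt{\Delta/\mu}$. If some value is at most $F(x_0)-\delta$, move $x_0$ to that point. Otherwise double $\mu$. Start a new epoch.
\end{enumerate}
\end{algorithm}

We have $\xi_k\in\partial F(x_k)$, so the output is $\epsilon$-stationary. Since $F+\frac L2\|\cdot\|^2$ is convex, \eqref{eq:pair} requires $\mu<L$. Hence $\mu\le2L$ throughout, and $\nabla\hat f$ is Lipschitz with constant $5L=1/(2\alpha)$.

\begin{remark}
Running an accelerated method until it certifies nonconvexity is the idea of Carmon, Duchi, Hinder and Sidford \cite{Guilty}. Step~1 is a strongly convex form of the Monteiro--Svaiter scheme \cite{MS}. Test \eqref{eq:pair} uses the lower curvature estimate of \cite{Ye,LHZ}, applied to $F$ and to any two iterates of the epoch. Unlike the methods of \cite{Ye,LHZ}, Algorithm~\ref{alg} needs $L$ and is not linesearch-free.
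\end{remark}

\section{Convergence Analysis}\label{sec:upper}

Assumption~\ref{as} holds throughout this section. We first control a single epoch.

\begin{lemma}\label{lem:epoch}
An epoch has $\mathcal O(\theta^{-1}\log\theta^{-1})$ iterations. If Step~4 is reached at iteration $k$, then for $0\le i\le k$ and $1\le j\le k$,
\begin{equation}\label{eq:loc}
F(x_i)\le F(x_0)+2\delta,\qquad\|x_i-x_0\|\le\sqrt3\,r,\qquad\alpha\|\xi_j\|^2\le49\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat F=\hat f+g$. From $\alpha\hat\xi_j=w_j-x_j+\alpha(\nabla\hat f(x_j)-\nabla\hat f(w_j))$ we get $\|\alpha\hat\xi_j-(w_j-x_j)\|\le\frac12\|w_j-x_j\|$. Thus
\begin{equation}\label{eq:hpe}
\ip{\hat\xi_j}{w_j-x_j}\ge\tfrac\alpha2\|\hat\xi_j\|^2,\qquad\alpha\|\hat\xi_j\|\le\tfrac32\|w_j-x_j\|.
\end{equation}

Suppose that the epoch continues past iteration $k$. For $u\in\{x_0,\dots,x_k\}$ and $1\le j\le k$, the failure of \eqref{eq:pair} reads
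\begin{equation}\label{eq:cvx}
\hat F(u)\ge\hat F(x_j)+\ip{\hat\xi_j}{u-x_j}+\tfrac\mu2\|u-x_j\|^2 .
\end{equation}
Put $\mathcal E_j(u)=\hat F(x_j)-\hat F(u)+\frac\mu2\|z_j-u\|^2$. The quadratic
\[
q(u)=\tfrac\mu2\|u-z_{j-1}\|^2+\theta\ip{\hat\xi_j}{u-x_j}+\tfrac{\theta\mu}2\|u-x_j\|^2
\]
equals $q(z_j)+\frac{(1+\theta)\mu}2\|u-z_j\|^2$. Dropping the last term in its definition and minimizing gives $q(z_j)\ge\theta\ip{\hat\xi_j}{z_{j-1}-x_j}-\frac\alpha4\|\hat\xi_j\|^2$. Add \eqref{eq:cvx} at $x_{j-1}$ to $\theta$ times \eqref{eq:cvx} at $u$. With \eqref{eq:hpe}, this yields
\begin{equation}\label{eq:lyap}
(1+\theta)\mathcal E_j(u)-\mathcal E_{j-1}(u)\le-(1+\theta)\ip{\hat\xi_j}{w_j-x_j}+\tfrac\alpha4\|\hat\xi_j\|^2\le-\tfrac\alpha4\|\hat\xi_j\|^2 .
\end{equation}
Taking $u=x_0$ gives $\mathcal E_j(x_0)\le0$. Since $F(x_j)>F(x_0)-\delta$, we obtain
\begin{equation}\label{eq:ball}
\hat F(x_j)\le F(x_0),\qquad\|x_j-x_0\|^2+\tfrac12\|z_j-x_0\|^2\le r^2\qquad(0\le j\le k).
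\end{equation}
Next let $u$ minimize $\hat F$ among $x_0,\dots,x_k$. Then $\mathcal E_k(u)\ge0$ and $\mathcal E_0(u)\le2\delta$, so \eqref{eq:lyap} gives $\frac\alpha4\|\hat\xi_k\|^2\le2\delta(1+\theta)^{1-k}$. Also $\|\hat\xi_k\|>\epsilon-2\mu r=\epsilon/2$. Hence $(1+\theta)^{k-1}<\theta^{-2}$, which bounds the length of the epoch.

Now suppose only that Step~4 is reached at iteration $k$. Then \eqref{eq:ball} holds up to $k-1$. For $1\le j\le k$ it gives $\|z_{j-1}-x_{j-1}\|^2\le3r^2$, and so $\|w_j-x_{j-1}\|^2\le\frac32\alpha\delta$. Comparing $x_j$ with $x_{j-1}$ in the proximal subproblem and using the smoothness of $\hat f$, we find
\[
\hat F(x_j)+\tfrac1{4\alpha}\|x_j-w_j\|^2\le\hat F(x_{j-1})+\tfrac3{4\alpha}\|x_{j-1}-w_j\|^2\le F(x_0)+2\delta .
\]
Therefore $\mu\|x_j-x_0\|^2+\frac1{4\alpha}\|x_j-w_j\|^2\le3\delta$. This proves the first two bounds. By \eqref{eq:hpe} and $\alpha\mu\le1/5$,
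\[
\|\xi_j\|\le\big(\tfrac32\sqrt{12}+2\sqrt{3/5}\big)\sqrt{\delta/\alpha}\le7\sqrt{\delta/\alpha}.\qedhere
\]
\end{proof}

To analyze the search, fix $\sigma\in(0,1)$ and define
\[
\Ls U(t)=\int_0^\infty D_sU(t)\,s^{-1-\sigma}\,ds .
\]
This is a negative multiple of the fractional Laplacian of order $\sigma$. For bounded measurable $U$, the inequality $\Ls U\le K$ means that $\Ls(U*\zeta)\le K$ everywhere, for every smooth compactly supported probability density $\zeta$. By Fubini's theorem it follows from the pointwise inequality almost everywhere, provided $\int_0^\infty|D_sU(t)|s^{-1-\sigma}ds$ is locally integrable in $t$.

\begin{definition}
Let $K\ge0$. We say that $g$ has property $(\sigma,K)$ if, for all $y$ and all unit vectors $v$, the function $U(t)=\frac{d^2}{dt^2}g_\alpha(y+tv)$ satisfies $\Ls U\le K$, where $\alpha=1/(10L)$.
\end{definition}

The next inequality shows that, under such a bound, a function cannot have strong negative curvature at a point where its value is close to its infimum.

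\begin{lemma}[One-sided interpolation]\label{lem:interp}
Let $\phi:\R\to[0,\infty)$ have a Lipschitz derivative, and let $\Ls\phi''\le K$ with $K\ge0$. Then, for every $R>0$,
\[
\phi''\ge-\phi/R^2-2KR^\sigma .
\]
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses, so we may assume that all derivatives of order at least two exist and are bounded. Let $A=-\inf(\phi''+\phi/R^2)$, and assume $A>0$. Along a minimizing sequence $\phi$ is bounded, and so is $\phi'$, because $\phi'^2\le2\|\phi''\|_\infty\phi$. A subsequence of the corresponding translates converges locally with all derivatives. By dominated convergence the limit satisfies the hypotheses. We may thus assume that the infimum is attained at $0$.

Put $\lambda=-\phi''(0)=A+\phi(0)/R^2$ and $G(s)=D_s\phi(0)+\lambda s^2$. Then $G(0)=G'(0)=0$ and $G''(s)=D_s\phi''(0)$. Minimality at $0$ gives
\[
G''+G/R^2\ge\lambda s^2/R^2\ge0 .
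\]
Hence, for $0\le s\le\pi R$,
\[
G(s)=\int_0^sR\sin\frac{s-\tau}R\,\big(G''+G/R^2\big)(\tau)\,d\tau\ge0 .
\]
For $s\ge2R$, the nonnegativity of $\phi$ gives $G(s)\ge\lambda s^2-2\phi(0)\ge\lambda(s^2-2R^2)\ge\lambda s^2/2$. Now integrate by parts twice. The boundary terms vanish, since $G''$ is bounded and is $\mathcal O(s^2)$ near $0$. We get
\[
K\ge\int_0^\infty G''s^{-1-\sigma}ds=(1+\sigma)(2+\sigma)\int_0^\infty Gs^{-3-\sigma}ds\ge\lambda(2R)^{-\sigma}.
\]
Thus $A\le\lambda\le2KR^\sigma$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $g$ have property $(\sigma,K)$, and set $\bar K=K+\frac{8L^{1-\sigma}M^\sigma}{\sigma(1-\sigma)}$. If Step~4 doubles $\mu$, then $\mu^{1+\sigma}\le112\bar K\epsilon^\sigma$ before the doubling.
\end{lemma}

\begin{proof}
\emph{An envelope.} Let $f^\alpha(y)=\max_w\{f(w)-\|w-y\|^2/(2\alpha)\}$ and $\Phi=f^\alpha+g_\alpha$. This is the difference-of-envelopes function of \cite{THP}. The maximizer is $w=S^{-1}(y)$. So $\nabla f^\alpha(y)=\nabla f(w)$ and $\nabla^2f^\alpha(y)=H(\mathrm{Id}-\alpha H)^{-1}$, where $H=\nabla^2f(w)$. This Hessian has norm at most $2L$ and Lipschitz constant at most $M/0.9^3\le2M$. For all $y,x,\xi$,
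\begin{equation}\label{eq:env}
F(\prox_{\alpha g}(y))\le\Phi(y),\qquad\Phi(S(x)+\alpha\xi)\le F(x)+\tfrac59\alpha\|\xi\|^2 .
\end{equation}
For the first inequality, take $w=\prox_{\alpha g}(y)$ in $f^\alpha$. For the second, take $x$ as a trial point in $g_\alpha$, and note that the function maximized in $f^\alpha$ is $0.9/\alpha$-strongly concave with gradient $\xi$ at $x$.

\emph{The failed search.} Let $\psi(t)=\Phi(y_j+tv)$, so that $\psi''\le2/\alpha$. By \eqref{eq:env}, $\psi>F(x_0)-\delta$ at all grid points. The grid cell containing $t$ has length at most $\theta(r+|t|)/10$. Inside the grid we therefore have $\psi(t)\ge F(x_0)-\delta-\mu(r^2+t^2)/400$. Outside it, $\psi(t)\ge\inf F\ge F(x_0)-\mu t^2/100$. Hence
\[
\phi(t):=\psi(t)-F(x_0)+2\delta+\mu t^2/100\ge0\qquad(t\in\R).
\]
The contribution of $f^\alpha$ to $D_s\phi''$ is at most $\min\{4Ms,8L\}$ in absolute value. Integrating gives $\Ls\phi''\le\bar K$.

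Let $d=\|S(x_i)-S(x_j)\|$. Then $0<d\le1.1\|x_i-x_j\|\le4r$. We have $y_j=S(x_j)+\alpha\xi_j$ and $y_j+dv=S(x_i)+\alpha\xi_j$. So \eqref{eq:loc} and \eqref{eq:env} give $\phi(0),\phi(d)\le32\delta$. Let $A$ be the essential supremum of $(\phi'')_-$ on $[0,d]$. Then $\phi\le32\delta+2Ar^2$ on this interval, and Lemma~\ref{lem:interp} with $R=20r$ yields
\begin{equation}\label{eq:Aup}
A\le0.08\mu+0.005A+40\bar Kr^\sigma .
\end{equation}

\emph{The negative curvature.} Let $\tilde\psi(t)=f^\alpha(S(x_j)+tv)+g_\alpha(y_j+tv)$. Then $\tilde\psi'(0)=\ip{\xi_j}v$, and
\[
\tilde\psi(0)=F(x_j)+\tfrac\alpha2\|\xi_j\|^2-\alpha\ip{\xi_j}{\nabla f(x_j)},\qquad
\tilde\psi(d)\le F(x_i)+\tfrac\alpha2\|\xi_j\|^2-\alpha\ip{\xi_j}{\nabla f(x_i)} .
\]
The inequality uses $x_i$ as a trial point in $g_\alpha$. By \eqref{eq:pair},
\[
\tilde\psi(d)-\tilde\psi(0)-d\tilde\psi'(0)\le F(x_i)-F(x_j)-\ip{\xi_j}{x_i-x_j}<-0.41\mu d^2 .
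\]
Thus $\tilde\psi''<-0.82\mu$ on a subset of $[0,d]$ of positive measure. Moreover $|\psi''-\tilde\psi''|\le2M\alpha\|\xi_j\|\le8Mr$, so $A\ge0.8\mu-8Mr$. Together with \eqref{eq:Aup}, this gives $\mu\le12Mr+56\bar Kr^\sigma$.

So either $\mu\le112\bar Kr^\sigma$ or $\mu\le24Mr$. In the second case $\mu\le(24Mr)^\sigma(2L)^{1-\sigma}\le\bar Kr^\sigma$. The claim follows from $r\le\epsilon/\mu$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold, let $\epsilon^2\le L\Delta$, and let $g$ have property $(\sigma,K)$ for some $\sigma\in(0,1)$. Algorithm~\ref{alg} returns an $\epsilon$-stationary point after
\[
\mathcal O\left(\Big(\frac{\sqrt{L\Delta}}\epsilon+\sqrt L\,\Delta\,\bar K^{\frac1{2(1+\sigma)}}\,\epsilon^{-\kappa(\sigma)}\Big)\log\frac{2L\Delta}{\epsilon^2}\right)
\]
evaluations of $f$, $\nabla f$, $g$ and $\prox_{\alpha g}$. The implied constant is absolute.
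\end{theorem}

\begin{proof}
Let $\mu_0=\epsilon^2/\Delta$. By Lemma~\ref{lem:search}, $\mu$ never exceeds $\bar\mu=\max\{\mu_0,2(112\bar K\epsilon^\sigma)^{1/(1+\sigma)}\}$. An epoch, including its search, costs $\mathcal O(\sqrt{L/\mu}\log(2L\Delta/\epsilon^2))$ evaluations.

An epoch that moves $x_0$ lowers $F(x_0)$ by at least $\delta$, and $\sqrt{L/\mu}=16\delta\sqrt{L\mu}/\epsilon^2$. Over these epochs, $\sqrt{L/\mu}$ therefore sums to at most $16\Delta\sqrt{L\bar\mu}/\epsilon^2$. Over the doubling epochs and the last epoch it sums to $\mathcal O(\sqrt{L/\mu_0})$. Finally, $2-\sigma/(2+2\sigma)=\kappa(\sigma)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} does not require separability. If $\prox_{\alpha g}$ has a Lipschitz Jacobian, then property $(\sigma,K)$ holds with $K=\mathcal O(1/(1-\sigma))$ as $\sigma\uparrow1$. The choice $\sigma=1-1/\log(1/\epsilon)$ gives $\mathcal O(\epsilon^{-7/4}\log^{5/4}(1/\epsilon))$.

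This applies to every standard self-concordant barrier, such as $-\log\det$. Indeed, with $H=\nabla^2g$, the Jacobian is $J=(\mathrm{Id}+\alpha H)^{-1}$, and its derivative is the trilinear form $-\alpha\nabla^3g[J\cdot,J\cdot,J\cdot]$. Self-concordance bounds its norm by $2\alpha\|H^{1/2}J\|^3\le1/(4\sqrt\alpha)$.
\end{remark}

We now turn to tame penalties. Write $u=h_\alpha''=(1-p)/\alpha$. The following computation is used for both the upper and the lower bound. Trigonometric exponents of a similar kind occur in the boundary theory of nonsymmetric stable operators \cite{DRSV}.

\begin{lemma}\label{lem:cusp}
Let $z$ be a cusp of a tame $h$, for any $\alpha>0$. Put $H(x)=a_+x_+^\nu+a_-x_-^\nu$ and $\chi_\pm(s)=-D_sH(\pm1)/\alpha$. Then $|\chi_\pm(s)|\le C\min\{s,s^\nu\}$, and for $x,s>0$,
\begin{equation}\label{eq:blow}
\big|x^{-\nu}D_{xs}u(z\pm x)-\chi_\pm(s)\big|\le\varrho\big(x(1+s)\big)\min\{s,s^\nu\},
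\end{equation}
provided $x$ is small. Here $\varrho$ is bounded and nondecreasing, with $\varrho(0+)=0$. The integrals
\[
J_\pm=\int_0^\infty\chi_\pm(s)s^{-1-\sigma}ds
\]
are both negative if $\nu<\sigma<\min\{1,\sigma_z\}$. At least one is positive if $\sigma_z<\sigma<1$.
\end{lemma}

\begin{proof}
The remainder $u(z+x)-u(z)+H(x)/\alpha$ has derivative $o(|x|^{\nu-1})$ as $x\to0$. It is therefore $o(|x|^\nu)$ near $0$, and it is $\mathcal O(|x|^\nu)$ on all of $\R$. The derivative bound proves \eqref{eq:blow} for $s\le1/2$, and the other two bounds prove it for $s>1/2$. The bound on $\chi_\pm$ is obtained in the same way.

For $\nu<\sigma<1$, let $\mathrm B$ be the beta function and $C_0=\frac\nu{\pi\sigma}\Gamma(1-\sigma)\Gamma(\nu)\Gamma(\sigma-\nu)>0$. Integration by parts and the reflection formula give
\begin{align*}
\Ls(x_+^\nu)(1)&=\tfrac\nu\sigma\big[\mathrm B(1-\sigma,\sigma-\nu)-\mathrm B(1-\sigma,\nu)\big]=C_0\big[\sin\pi\nu-\sin\pi(\sigma-\nu)\big],\\
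\Ls(x_-^\nu)(1)&=\mathrm B(1+\nu,\sigma-\nu)=C_0\sin\pi\sigma .
\end{align*}
Put $S_1=\sin\pi(\nu-\sigma/2)$ and $S_2=\sin(\pi\sigma/2)$, so that $|S_1|<S_2$. Then
\[
J_\pm=-\frac{2C_0}\alpha\cos\frac{\pi\sigma}2\,\big(a_\pm S_1+a_\mp S_2\big).
\]
The smaller of the two expressions in parentheses is
\[
aS_1+bS_2=\operatorname{Im}\big[(ae^{\mathrm i\pi\nu}-b)e^{-\mathrm i\pi\sigma/2}\big].
\]
If $a+b>0$, it has the sign of $\sigma_z-\sigma$. If $a+b\le0$, then $b\le-|a|$ and $b<0$, so it is negative for every $\sigma\in(\nu,1)$.
\end{proof}

\begin{proposition}\label{prop:prop}
Let $h$ be tame, and let $0<\sigma<\sigma(h)$ differ from the finitely many cusp orders $\nu$. Then \eqref{eq:sep} has property $(\sigma,K)$, with $K$ independent of $n$ and $I$.
\end{proposition}

\begin{proof}
There are no kinks, since $\sigma(h)>0$. Away from $Z$, and near a cusp with $\nu>\sigma$, the integral $\Ls u$ converges absolutely and is uniformly bounded. Near a cusp with $\nu<\sigma$, Lemma~\ref{lem:cusp} and dominated convergence give
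\[
\Ls u(z\pm x)=x^{\nu-\sigma}(J_\pm+o(1))<0 .
\]
The corresponding absolute integral is $\mathcal O(x^{\nu-\sigma})$, which is locally integrable. Hence $\Ls u\le K$ for some $K\ge0$. On a line we have $U(t)=\sum_{i\in I}v_i^2u(y_i+tv_i)$. By scaling, $\Ls U\le K\sum_i|v_i|^{2+\sigma}\le K$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $h$ is tame, $\alpha=12/L$, $u=h_\alpha''\in[0,1/\alpha]$ and $\omega(t)=\min\{M|t|,L/4\}$. We call $\sigma$ \emph{admissible} in each of three cases:
\begin{itemize}
\item $\sigma=1$;
\item $\sigma=0$ and $h$ has a kink;
\item $\sigma_z<\sigma<1$ for some cusp $z$.
\end{itemize}
Constants may depend on $h,\sigma,L,M,\Delta$, but not on $r$ or $\epsilon$.

We first find a line along which the curvature rises by order $r^\sigma$ at distance of order $r$ and stays high at all larger distances.

\begin{lemma}\label{lem:well}
Let $\sigma$ be admissible. There are $\beta>0$ and $B\ge1$ with the following property. For all small $r>0$, we have $\mu:=\beta r^\sigma\le L/10$, and there are $u_0\in[0,1/\alpha]$ and $y,v\in\R^d$, with $d=\mathcal O(\log(1/r))$ and $\|v\|\le1$, such that
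\[
U(t)=\sum_{i=1}^dv_i^2u(y_i+tv_i)+\omega(t)-u_0
\]
is even and satisfies
\begin{equation}\label{eq:well}
U\le\mu/2\ \text{ on }[0,r],\qquad|U|\le B\mu\ \text{ on }[0,Br],\qquad U\ge2\mu\ \text{ on }[Br,\infty).
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma=1$, take $v=0$, $u_0=0$, $\beta=2M$ and $B=4$. In the other cases we may translate and reflect the argument of $u$, because this only changes $y$ and $v$. So let $z=0$.

\emph{A kink.} Assume $j=u(0+)-u(0-)>0$. Take $y=(-cr,-cr)$, $v=(c,-c)$ and $u_0=2c^2u(0-)$. For a small fixed $c>0$ and all $r\le1$,
\[
|U(t)-\omega(t)-c^2j\mathbf 1_{t>r}|\le c^2j/8\qquad(0\le t\le1),
\]
and $U(t)\ge\omega(1)-2c^2/\alpha\ge c^2j$ for $t\ge1$. Then $\beta=c^2j/3$ and $B=4$ work.

\emph{A cusp.} By Lemma~\ref{lem:cusp}, assume $J_+>0$. As a function of $\log s$, the quantity $\chi_+(s)s^{-\sigma}$ is continuous, decays exponentially at both ends, and has integral $J_+$. Approximating by Riemann sums, we can fix $\eta,t_1\in(0,1)$ such that
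\begin{equation}\label{eq:riemann}
\eta\sum_k\chi_+(s_k)s_k^{-\sigma}\ge J_+/2
\end{equation}
for every geometric progression $(s_k)$ of ratio $e^\eta$ that starts at or below $t_1$ and ends at or above $1/t_1$. For this $\eta$, the sums $\sum_k\min\{s_k,s_k^\nu\}s_k^{-\sigma}$ are bounded over all progressions of ratio $e^\eta$.

For a small $c>0$, let
\[
\tau_k=e^{-k\eta},\qquad c_k=c\,\tau_k^{(\sigma-\nu)/(2+\nu)},
\]
where $k$ runs from $0$ to the first index with $\tau_k\le rt_1$. For each $k$ use two coordinates, with $(y_i,v_i)=(c_k\tau_k,\pm c_k)$. Put $u_0=\sum_iv_i^2u(y_i)$. Then $\|v\|=\mathcal O(c)$ uniformly in $r$.

For $0<t\le1$, write $s_k=t/\tau_k$. Since $c_k^2(c_k\tau_k)^\nu=c^{2+\nu}t^\sigma s_k^{-\sigma}$, estimate \eqref{eq:blow} gives
\[
U(t)-\omega(t)=\sum_kc_k^2D_{c_kt}u(c_k\tau_k)=c^{2+\nu}t^\sigma\Big(\sum_k\chi_+(s_k)s_k^{-\sigma}+\mathcal O(\varrho(2c))\Big).
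\]
Fix $c$ so small that the error term is at most $J_+/(4\eta)$ and $\|v\|^2\le\min\{1,\alpha\omega(t_1)/2\}$. By \eqref{eq:riemann}, there are constants $0<C_1\le C_2$ with
\[
|U(t)|\le C_2t^\sigma\ \text{ on }[0,1],\qquad U(t)\ge C_1t^\sigma\ \text{ on }[r,t_1],\qquad U(t)\ge\omega(t_1)/2\ \text{ on }[t_1,\infty).
\]
Then $\beta=2C_2$ and $B=(4C_2/C_1)^{1/\sigma}$ work for small $r$.
\end{proof}

Define the even double well $V$ by $V(0)=V'(0)=0$ and $V''(t)=U(rt)/\mu-1$. By \eqref{eq:well}, we have $V'(1)\le-1/2$, $|V''|\le2B$ on $[0,B]$, and $V''\ge1$ on $[B,\infty)$. In particular $V'(t)\ge t-3B^2$ for $t\ge0$. The minimum of $V'$ on $[0,\infty)$ is attained at some $t_*\in(0,B]$, and $\lambda:=-V'(t_*)\in[1/2,2B^2]$.

We tilt $V$ until one of its wells degenerates:
\[
W(t)=V(t-t_*)-V(-t_*)-\lambda t .
\]
With $\iota=1/(8B)$, the preceding bounds give
\begin{equation}\label{eq:W}
\begin{gathered}
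W(0)=W'(0)=0,\qquad W'\le0\ \text{ on }(-\infty,t_*],\qquad W'\le-\tfrac14\ \text{ on }[t_*-\iota,t_*],\\
\operatorname{sign}(t)W'(t)\ge|t|-6B^2,\qquad W(t)\ge t^2/4-36B^4 .
\end{gathered}
\end{equation}

Next we join $T$ copies of $W$ by quadratic paths of length $m$. Chains with a degenerate stationary point at $0$ come from \cite{CDHS2}. Inserting quadratic paths between the nonconvex sites follows \cite{LTZJ,Zhou}. Let $N=Tm$. Put $\pi_i=m^{-1/2}$ if $m$ divides $i$, and $\pi_i=1$ otherwise. For $s\in\R^N$, set $s_0=t_*$, $t_j=s_{jm}$, $t=(t_1,\dots,t_T)$ and
\[
Q(s)=\frac{m^2}2\sum_{i=1}^N(\pi_is_i-\pi_{i-1}s_{i-1})^2,\qquad\Psi(s)=Q(s)+\sum_{j=1}^TW(t_j).
\]
Note that $\|\nabla^2Q\|\le4m^2$.

\begin{lemma}\label{lem:chain}
There is $c_*\in(0,1/2]$, depending only on $B$, such that $s_N=0$ implies $\|\nabla\Psi(s)\|\ge c_*(1+\|t\|_\infty)$.
\end{lemma}

\begin{proof}
Let $d_j=t_{j+1}-t_j$ for $0\le j<T$, let $d_T=0$, and put $R_j=W'(t_j)+d_{j-1}-d_j$ for $1\le j\le T$. Write $R=\max_j|R_j|$.

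Set $q_i=m^{3/2}(\pi_is_i-\pi_{i-1}s_{i-1})$ and $q_{N+1}=0$. If $m$ does not divide $i$, then $\partial_i\Psi=\sqrt m(q_i-q_{i+1})$. The $q_i$ with $(j-1)m<i\le jm$ have mean $d_{j-1}$. By the Cauchy--Schwarz inequality, each is within $\|\nabla\Psi\|$ of that mean. Since $\partial_{jm}\Psi=W'(t_j)+q_{jm}-q_{jm+1}$, we get $R\le3\|\nabla\Psi\|$.

If $|t_j|=\|t\|_\infty>t_*$, then $\operatorname{sign}(t_j)(d_{j-1}-d_j)\ge0$. So \eqref{eq:W} gives, in all cases,
\begin{equation}\label{eq:max}
\|t\|_\infty\le6B^2+R .
\end{equation}

It remains to bound $R$ below by a constant. Let $l_0=\lfloor16B^2/\iota\rfloor+1$, and suppose $R\le\iota/(2l_0)$. Let $i$ be the last index with $t_i\ge t_*$. Then $0\le i<T$ and $d_i<0$. For $j>i$ we have $W'(t_j)\le0$, so $d_j\le d_{j-1}+R$. Either $t_{i+1}<t_*-\iota$, in which case $d_i<-\iota$, or $W'(t_{i+1})\le-1/4$. In both cases
\[
d_{i+l}\le-\iota+lR\qquad(1\le l\le T-i).
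\]
Since $d_T=0$, this forces $T-i>l_0$. But then $t_{i+l_0+1}\le t_*-l_0\iota/2<-7B^2$, contradicting \eqref{eq:max}. Hence $R\ge\max\{\iota/(2l_0),\|t\|_\infty-6B^2\}$, which proves the lemma.
\end{proof}

The usual resisting oracle \cite{CDHS1} hides a chain by rotating it. A rotation would change $g$, so we instead hide the penalized coordinates among many identical blocks.

\begin{theorem}\label{thm:lower}
Let $h$ be tame and $\sigma$ admissible. There is $c>0$ such that $N_h(\epsilon)\ge c\,\epsilon^{-\kappa(\sigma)}$ for all small $\epsilon$. The hard instances have dimension polynomial in $1/\epsilon$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:well}, with $r$ determined by $c_*\mu r=4\epsilon$. Set
\[
m=\Big\lfloor\sqrt{\frac L{10\mu}}\Big\rfloor,\qquad T=\Big\lfloor\frac\Delta{72B^4\mu r^2}\Big\rfloor,\qquad\eta=\frac{c_*\alpha\mu}{2\sqrt T},\qquad n_b=T+\Big\lceil\frac{2NT}{\eta^2}\Big\rceil .
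\]
As $\epsilon\to0$, the length $N=Tm$ has order $r^{-2-3\sigma/2}$, which is the order of $\epsilon^{-\kappa(\sigma)}$. We show that $N-1$ queries do not suffice.

\emph{The instances.} Let $G$ be the sum of $h$ over $d$ coordinates. Put $\bar y=y-rt_*v$, $\bar x=\prox_{\alpha G}(\bar y)$ and
\[
\bar G(x)=G(\bar x+x)-G(\bar x)-\ip{\bar y-\bar x}x/\alpha .
\]
Then $\bar G_\alpha$ vanishes to first order at $0$ and differs from $G_\alpha(\bar y+\cdot)$ by an affine function. Define $\Omega$ by $\Omega(0)=\Omega'(0)=0$ and $\Omega''(\tau)=\omega(\tau-rt_*)-u_0-\mu$. Comparing second derivatives shows that
\begin{equation}\label{eq:realize}
\bar G_\alpha(\tau v)+\Omega(\tau)=\mu r^2W(\tau/r).
\end{equation}

There are $n_b$ penalized blocks of size $d$. We measure each block from $\bar x$ and call the resulting vector $x$. Let $\mathcal G(x)$ be the sum of $\bar G$ over the blocks. There are also unpenalized variables $w\in\R^{2N}$. The initial point is $(x,w)=(0,0)$. We will choose orthonormal vectors $e_1,\dots,e_N\in\R^{2N}$ and a matrix $A$ with orthogonal columns $v_1,\dots,v_T$ of norm at most $1$. With $s_i=\ip{e_i}w$ and $t_j=s_{jm}$, let
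\begin{equation}\label{eq:hard}
F(x,w)=\mathcal G(x)+\frac1{2\alpha}\|x-At\|^2+\sum_{j=1}^T\Omega(t_j)+\mu r^2Q(s/r).
\end{equation}
The function $\mathcal G$ differs from a regularizer \eqref{eq:sep} by a fixed affine function. We include that affine function and the last three terms in $f$. Then
\[
\|\nabla^2f\|\le\frac2\alpha+\Big(\frac L4+\frac1\alpha+\mu\Big)+4\mu m^2\le L .
\]
Also $\nabla^2f$ is $M$-Lipschitz, because $\Omega''$ is and the $e_i$ are orthonormal.

\emph{The resisting oracle.} Denote the queries by $(x^i,w^i)$ for $i<N$, and the output by $(x^N,w^N)$. After seeing the $i$th point, choose $e_i$ orthogonal to $w^1,\dots,w^i$ and to $e_1,\dots,e_{i-1}$.

If $i=jm$, also choose $v_j$, as follows. Let $\Pi$ be the orthogonal projection onto the span of $x^1,\dots,x^i,v_1,\dots,v_{j-1}$. Its rank is at most $2N$. The $n_b$ vectors obtained by placing $v$ in a single block are orthogonal and have norm at most $1$. The squared norms of their projections therefore sum to at most $2N$. So one of them, $v_j^0$, lies in a block not used before and satisfies $\|\Pi v_j^0\|^2\le\eta^2/T$. Set $v_j=v_j^0-\Pi v_j^0$. The matrix $A^0$ with columns $v_j^0$ satisfies $\|A^0\|\le1$ and $\|A-A^0\|\le\eta$.

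At the $i$th point, $s_l=0$ for all $l\ge i$, whatever the later choices are. For $l>i$, the partial derivative of \eqref{eq:hard} in $s_l$ vanishes there. Indeed, $Q$ couples only neighbors, $\Omega'(0)=0$, and $v_j\perp x^i-At$ when $jm>i$. Thus $f$ and $\nabla f$ at the $i$th point depend only on vectors already chosen. All replies are consistent with the final instance, and the output has $s_N=0$.

\emph{The initial gap.} Since $\nabla\mathcal G_\alpha$ is $1/\alpha$-Lipschitz and vanishes at $0$,
\begin{equation}\label{eq:pert}
\begin{gathered}
|\mathcal G_\alpha(At)-\mathcal G_\alpha(A^0t)|\le\frac\eta\alpha\|t\|^2\le\frac\mu4\|t\|^2,\\
\big\|A^\top\nabla\mathcal G_\alpha(At)-(A^0)^\top\nabla\mathcal G_\alpha(A^0t)\big\|\le\frac{2\eta}\alpha\|t\|\le c_*\mu\|t\|_\infty .
\end{gathered}
\end{equation}
Minimizing \eqref{eq:hard} over $x$ replaces its first two terms by $\mathcal G_\alpha(At)$. With $A^0$ in place of $A$, the result would be $\mu r^2\Psi(s/r)$, by \eqref{eq:realize}. So \eqref{eq:W} and \eqref{eq:pert} give $\inf F\ge-36B^4T\mu r^2\ge-\Delta/2$. Also $F(0,0)=\mu r^2mt_*^2/2\le\Delta/2$ for small $r$. Hence Assumption~\ref{as} holds.

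\emph{The output.} Let $\xi=(\xi_x,\xi_w)\in\partial F$ at the output. Then $x=\prox_{\alpha\mathcal G}(At+\alpha\xi_x)$. By nonexpansiveness, $(At-x)/\alpha$ is within $\|\xi_x\|$ of $\nabla\mathcal G_\alpha(At)$. Comparing the components $\ip{e_i}{\xi_w}$ with $\mu r\nabla\Psi(s/r)$ through \eqref{eq:realize} and \eqref{eq:pert}, we get
\[
\mu r\|\nabla\Psi(s/r)\|\le\|\xi_w\|+\|\xi_x\|+c_*\mu\|t\|_\infty .
\]
By Lemma~\ref{lem:chain}, the left side is at least $c_*\mu(r+\|t\|_\infty)$. Hence $\|\xi\|\ge c_*\mu r/2=2\epsilon$, and the output is not $\epsilon$-stationary.
\end{proof}

\section{The Optimal Exponent}\label{sec:exp}

\begin{theorem}\label{thm:main}
Fix $L,M,\Delta>0$. For every tame $h$, and in particular for every proper closed convex semialgebraic $h$,
\[
\lim_{\epsilon\downarrow0}\frac{\log N_h(\epsilon)}{\log(1/\epsilon)}=\frac32+\frac1{2(1+\sigma(h))}.
\]
Algorithm~\ref{alg} attains this exponent. If $h$ has a kink in the sense of Definition~\ref{def:tame}, then $N_h(\epsilon)=\Theta(\epsilon^{-2})$. Otherwise the exponent is less than $2$.
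\end{theorem}

\begin{proof}
Suppose that there is a kink. Theorem~\ref{thm:lower} with $\sigma=0$ and the proximal gradient method give $\Theta(\epsilon^{-2})$. The count in the proof of Theorem~\ref{thm:upper}, with $\bar\mu=2L$, bounds the cost of Algorithm~\ref{alg} by $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$.

Otherwise $\sigma(h)>0$. For the upper bound, let $\sigma\uparrow\sigma(h)$ in Proposition~\ref{prop:prop} and Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $\sigma=1$ if $\sigma(h)=1$, and with $\sigma\downarrow\sigma(h)$ if $\sigma(h)<1$. The two bounds use different stepsizes $\alpha$, which is allowed by Proposition~\ref{prop:tame}.
\end{proof}

We now derive Table~\ref{tab}. The proximal maps in its first row are piecewise affine and not affine, so they have kinks. For the other rows, put $x=\prox_{\alpha h}(y)$. Wherever $h$ is smooth,
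\[
p(y)=\frac1{1+\alpha h''(x)},\qquad p'(y)=-\alpha h'''(x)\,p(y)^3 .
\]
It follows that $p$ is Lipschitz for $x\log x$, for $-\log x$, and for $|x|^q$ with $q=2$ or $q\ge3$. For $2<q<3$ there is one cusp, with $\nu=q-2$ and $a_+=a_-<0$.

Next let $h(x)=\lambda_+x_+^q+\lambda_-x_-^q$ with $1<q<2$. Then $|x|\sim(|y|/(\alpha q\lambda_\pm))^{1/(q-1)}$ as $y\to0^\pm$. So $p$ is Lipschitz if $q\le3/2$. Otherwise there is one cusp, with
\[
\nu=\frac{2-q}{q-1},\qquad a_\pm=C\lambda_\pm^{-1/(q-1)},\quad C>0 .
\]
Equal weights give $\sigma_z=1+\nu>1$. The constraint $x\ge0$ corresponds to $a_-=0$ and gives $\sigma_z=2\nu$.

For the last row, $\nu=1/3$ and $b/a=1/16$, so $\sigma(h)=\frac2\pi\arctan(8\sqrt3/7)\approx0.702$. The number $e^{\mathrm i\pi\sigma(h)}$ lies in $\mathbb Q(\sqrt{-3})$ and is not one of the six roots of unity in that field. Hence $\sigma(h)$ is irrational. By the Gelfond--Schneider theorem, $e^{\mathrm i\pi\sigma}$ is transcendental for every irrational algebraic $\sigma$. So $\sigma(h)$ is transcendental, and therefore so is the optimal exponent.

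\begin{remark}
Some provision such as unpenalized coordinates is needed for Theorem~\ref{thm:main}. If every coordinate is penalized and $h$ is strongly convex with modulus larger than $L$, then $F$ is strongly convex, whatever the singularities of $h$. Also, the constants depend on $h$, so the exponent $7/4$ for $|x|^q$ is not uniform as $q\downarrow1$.
\end{remark}

\section{Conclusion}

For a smooth term with Lipschitz gradient and Hessian, we have determined the dimension-free deterministic complexity exponent of every tame separable convex regularizer. The proximal gradient rate $\epsilon^{-2}$ is optimal exactly when the proximal map has a kink. In all other cases curvature information gives a polynomial improvement, whose size is fixed by the order, sign and asymmetry of the cusps.

Our bounds leave a factor $\epsilon^{-o(1)}$, and the lower bounds do not cover randomized algorithms. It also remains open whether adaptive stepsizes alone, as in \cite{LHZ}, can attain these exponents without momentum or an arc search.

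\end{document}
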